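# The almost sure rate of the undersmoothed simple mode depends on the shape of the sampling regions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The simple mode is the observation at which a kernel density estimate is largest. For a mixing field observed on rectangles of $\mathbb Z^N$ with $n$ sites, Younso (2023) bounds its almost sure error by $O(\psi^\beta)$, where $\psi$ is the uniform rate of the density estimate and $\beta$ is the peak index. We determine how far this bound can be improved. We assume a locally homogeneous peak, bounded pair densities, an explicit polynomial mixing rate, and bandwidths of order $n^{-\gamma}$ with $1/(d+2/\beta)<\gamma<1/d$. Consider any quasi-polynomially large family of regions, each filling a fixed fraction of a centred cube. The bound is then improvable, sharp or false according to the Gaussian width of the family. In the first case we find the limit set and the exact rate, which is given by the Wills functional of the family. For rectangles of bounded aspect ratio, $\psi$ is replaced by $(N+1)\psi\log\log n/\log n$, times an explicit constant free of $N$. For planar convex regions, under faster polynomial mixing, it is replaced by a term of order $\psi(\log n)^{-2/3}$.

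## 1. Introduction

Modes are used to summarize data and to locate clusters, and kernel estimates of the mode have been studied since Parzen (1962); see Romano (1988). Devroye (1979) proposed maximizing the density estimate over the observations only. Abraham, Biau and Cadre (2003, 2004) obtained rates and a limit law for this simple estimate with independent data. Kernel density estimation on lattices was developed by Tran (1990) and Carbon, Tran and Wu (1997). Building on these works, Younso (2023, Theorem 3.3) gives the almost sure bound $O(b+\psi^\beta)$ for the simple mode of a mixing field observed on rectangles. Here $b$ is the bandwidth and $\psi=(\log n/nb^d)^{1/2}$.

That bound concerns small bandwidths. The law of the iterated logarithm of Mokkadem and Pelletier (2003) does not apply to them, because it rests on a consistent estimate of the Hessian. The minimax bounds of Arias-Castro, Qiao and Zheng (2022) concern the worst case over densities, and do not give the almost sure error at a fixed density.

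We prove matching upper and lower bounds, and find that they depend on the geometry of the sampling regions. Under the assumptions of Sections 2 and 3, the almost sure envelope of $\|\text{error}\|^{1/\beta}/\psi$ is as follows, with the same constant $c$ in the first two rows.

| Regions | Envelope |
|---|---|
| Cubes $[1,k]^N$ | $2c\,\log\log n/\log n$ |
| Rectangles $\prod_j[1,n_j]$ of bounded aspect ratio | $(N+1)c\,\log\log n/\log n$ |
| Planar convex sets | order $(\log n)^{-2/3}$ |
| Unions of $k$ out of $2k$ equal districts, $k\asymp\log n$ | order $1$ |

By contrast, averages of bounded independent variables obey a law of the iterated logarithm of the same order over the first three families (Bass and Pyke, 1984).

The lower bounds hold for every field satisfying the assumptions, including independent ones. They concern kernel mode estimates and are not minimax bounds. The boundary exponent $\gamma=1/(d+2/\beta)$ is not covered.

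The use of Gaussian extremes for kernel estimates goes back to Bickel and Rosenblatt (1973). We describe these extremes through the Wills functional, in the Gaussian form of Vitale (1996), and use the comparison principle of Mourtada (2023). The passage from mixing to Gaussian fields adapts the smooth maximum method of Chernozhukov, Chetverikov and Kato (2013). Nested smooth maxima appear in Peccati and Turchi (2023).

## 2. Mode estimation on a family of regions

Let $(X_i)_{i\in\mathbb Z^N}$ be a strictly stationary $\mathbb R^d$-valued field with marginal density $f$. A *region* is a finite set $I\subset\mathbb Z^N$. With $n=|I|$ and fixed $b_0,\gamma>0$, put
$$b_I=b_0n^{-\gamma},\qquad f_I(x)=\frac1{nb_I^d}\sum_{i\in I}K\Big(\frac{x-X_i}{b_I}\Big),\qquad \psi_I=\Big(\frac{\log n}{nb_I^d}\Big)^{1/2}.$$
The simple mode $\theta_I$ is any maximizer of $f_I$ on $\{X_i:i\in I\}$.

Write $\mathcal B(E)=\sigma(X_i:i\in E)$. We assume that, for some $\xi\ge0$, the strong mixing coefficients of disjoint finite sets satisfy
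$$\alpha(\mathcal B(E),\mathcal B(E'))\le C(|E|+|E'|)^\xi\operatorname{dist}(E,E')^{-\zeta}.\tag{2.1}$$

Let $\mathcal I$ be a family of regions. Throughout, $T$ runs over the powers of $2$, and $\mathcal I_T=\{I\in\mathcal I:T\le|I|<2T\}$. We use the following assumptions.

**H1.** The density $f$ is continuous, vanishes at infinity and has a unique maximizer $\theta$. As $z\to0$, $f(\theta)-f(\theta+z)\sim q(z)$. Here $q$ is continuous, positive away from $0$, and $q(tz)=t^{1/\beta}q(z)$ for $t>0$, with $\beta>0$.

**H2.** The pairs $(X_i,X_j)$, $i\ne j$, have uniformly bounded densities.

**H3.** $K$ is a symmetric Lipschitz probability density supported in the ball of radius $a$ about $0$.

**H4.** We have $1/(d+2/\beta)<\gamma<1/d$ and, with $\mu=1-\gamma d$,
$$\zeta\mu/N>2\xi+2+4\gamma d+(2d-1)\mu.$$

**H5.** There is $C_0\ge1$ such that, for large $T$, the family $\mathcal I_T$ is nonempty, $\log|\mathcal I_T|\le(\log T)^{C_0}$, and its members lie in $J_T=\mathbb Z^N\cap[-C_0T^{1/N},C_0T^{1/N}]^N$.

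**Remark 2.1.** Take a nonnegative kernel and $\gamma>1/(d+4)$. Then the hypotheses of Younso's Theorem 3.3 with $\beta=1/2$ imply H1–H4. Indeed, twice differentiability and peak index $1/2$ force $-\nabla^2f(\theta)$ to be positive definite, which gives H1. His condition (3.3), with $\zeta>N(2\xi+3)$, gives $\zeta\mu/N\ge2\xi+3+4\gamma d(d+1)$. This implies H4, since $\mu\le4\gamma$ and $2d-1\le d^2$. We need no moment assumption.

To measure the size of $\mathcal I$, let $G(I)$ be the centred Gaussian process with covariance
$$\rho(I,I')=|I\cap I'|/\sqrt{|I||I'|}.$$
For $I,I'\in\mathcal I_T$,
$$\frac{|I\triangle I'|}{4T}\le1-\rho(I,I')\le\frac{|I\triangle I'|}T.\tag{2.2}$$
This follows from $(x+y)/2\le1-\sqrt{(1-x)(1-y)}\le\max(x,y)$ on $[0,1]^2$.

For a centred Gaussian process $X$, indexed by a finite set or continuous on a compact set, the *Wills functional* is
$$\mathcal W(X)=E\exp\sup_t\big(X_t-\tfrac12EX_t^2\big).$$
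Set $\kappa=d(\gamma-\beta\mu/2)$, which is positive by H4, and define
$$u_T=\sqrt{2\kappa\log T},\qquad w_T=E\max_{I\in\mathcal I_T}G(I),\qquad \mathcal E_T=\log\mathcal W\big((u_TG(I))_{I\in\mathcal I_T}\big).$$

**Lemma 2.1.** *(i) $\mathcal W$ is subadditive over unions of index sets. For independent $X,Y$, we have $\mathcal W((X_s+Y_t)_{s,t})=\mathcal W(X)\mathcal W(Y)$. For finitely many distinct coordinates,*
$$\mathcal W(X)=\sum_sP\big(X_t-X_s\le\tfrac12\|X_t-X_s\|_2^2\text{ for all }t\big).$$

*(ii) If $\|X_s-X_t\|_2\le\|Y_s-Y_t\|_2$ for all $s,t$, then $\mathcal W(X)\le\mathcal W(Y)$.*

*Suppose now that $X$ has unit variances. Put $M=\sup X$ and $e(z)=\log\mathcal W(zX)$ for $z>0$.*

*(iii) The function $e(z)$ is nondecreasing, $e(z)/z$ is nonincreasing, and $0\le e(z)\le zEM$.*

*(iv) With $\phi,\bar\Phi$ the standard normal density and tail,*
$$P(M>z)\le2\int_z^\infty\phi(t)e^{e(t)}dt,$$
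$$P(M>z)\ge\tfrac12\bar\Phi(z)e^{e(z')}\quad\text{if }z'>0\text{ and }z\ge z'+2e(z')/z'+2.$$

## 3. Main results

For $I\in\mathcal I_T$ with $n=|I|$, define
$$r_I=\Big(\Lambda\psi_I\,\frac{\log\log n+\mathcal E_T}{\log n}\Big)^\beta,\qquad \Lambda=\Big(\frac{f(\theta)\int K^2}{2\kappa}\Big)^{1/2}.$$
Limits are taken as $|I|\to\infty$ in $\mathcal I$.

**Theorem 3.1.** *Assume (2.1), H1–H5 and $w_T=o(\sqrt{\log T})$. Then, almost surely, $(\theta_I-\theta)/r_I$ is asymptotically bounded and its set of limit points is $\{z:q(z)\le1\}$.*

*If also $\mathcal E_T/\log\log T\to\infty$, then the sets $\{(\theta_I-\theta)/r_I:I\in\mathcal I_T\}$ converge almost surely to $\{q\le1\}$ in Hausdorff distance.*

The condition on $w_T$ is exactly the condition under which the rate $\psi_I^\beta$ can be improved.

**Theorem 3.2.** *Assume (2.1) and H1–H5. Almost surely, $\limsup\|\theta_I-\theta\|/\psi_I^\beta$ is zero, positive and finite, or infinite, according as $\limsup w_T/\sqrt{\log T}$ is zero, positive and finite, or infinite.*

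All three cases occur. Take $2k$ disjoint districts of $\lceil T/k\rceil$ sites each, with $k$ at most a power of $\log T$, and let $\mathcal I_T$ consist of all unions of $k$ districts. Then $\sqrt k\max G$ is the sum of the $k$ largest of $2k$ independent standard normals, so $w_T\asymp\sqrt k$.

We next specialize to the regions of Younso (2023).

**Corollary 3.1.** *Assume (2.1) and H1–H4. Fix $C_1>1$, and let $\mathcal I$ consist of the lattice rectangles $\prod_j[1,n_j]$ with $\max_{j,k}n_j/n_k\le C_1$. Then $\mathcal E_T\sim N\log\log T$, and*
$$\limsup\frac{\log n}{\log\log n}\,\frac{f(\theta)-f(\theta_I)}{\psi_I}=(N+1)\Lambda\quad a.s.$$
*If $q(z)=-\frac12z^\top\nabla^2f(\theta)z$ and $\lambda_1$ is the least eigenvalue of $-\nabla^2f(\theta)$, then*
$$\limsup\frac{\log n}{\log\log n}\,\frac{\|\theta_I-\theta\|^2}{\psi_I}=\frac{2(N+1)\Lambda}{\lambda_1}\quad a.s.$$
*Along the cubes $[1,k]^N$, the factor $N+1$ is replaced by $2$.*

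Thus, in the setting of Remark 2.1, Younso's bound improves by the factor $(\log\log n/\log n)^{1/2}$, and by no more.

The family of all planar convex regions is too large for H5, but it can be handled by approximation. Let $\mathcal C$ consist of the regions $I\subset[-|I|^{1/2},|I|^{1/2}]^2$ that are intersections of $\mathbb Z^2$ with convex sets.

**Theorem 3.3.** *Let $N=2$, and assume (2.1) and H1–H4. There is $\zeta_0=\zeta_0(d,\gamma,\xi)$ such that, if $\zeta\ge\zeta_0$, then for some constants $0<c<C<\infty$, almost surely for all large $T$,*
$$c\le\max_{I\in\mathcal C_T}\frac{\|\theta_I-\theta\|}{\big(\psi_I(\log|I|)^{-2/3}\big)^\beta}\le C.$$

The proofs give the same results for the maximizer of $f_I$ over $\mathbb R^d$.

## 4. Proofs

Write $\ell=\log T$, $b=b_0T^{-\gamma}$, $m=Tb^d\asymp T^\mu$, $u=u_T$ and $J=J_T$. The constants $c,C>0$ may change from line to line, and $L$ denotes any quantity bounded by a fixed power of $\ell$. An event holds *with high probability* (w.h.p.) if it fails with probability $O(T^{-c})$. Such probabilities are summable over dyadic $T$. A *cell* is a cube of the grid $b\mathbb Z^d$. Two subsets of $\mathbb R^d$ are *separated* if their distance exceeds $2ab$.

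We use the bound $|\operatorname{Cov}(U,V)|\le4\alpha\|U\|_\infty\|V\|_\infty$, Slepian's lemma, and the following Gaussian facts (Ledoux and Talagrand, 1991; Boucheron, Lugosi and Massart, 2013).

- **Concentration.** If all variances are at most $v^2$, then $P(\sup X>E\sup X+t)\le e^{-t^2/2v^2}$ and $\operatorname{Var}(\sup X)\le v^2$.
- **Dudley's bound.** $E\sup X\le C\int_0^\infty\sqrt{\log\mathcal N(\epsilon)}\,d\epsilon$, where $\mathcal N$ is the covering number in $L^2$.
- **Chevet's bound.** For subsets $A,B$ of Hilbert spaces, $w(A\otimes B)\le C\{w(A)\sup_B\|\cdot\|+w(B)\sup_A\|\cdot\|\}$, where $w$ is the expected supremum of the isonormal process.

**Proof of Lemma 2.1.** By monotone approximation, we may take finitely many distinct coordinates. The first two claims of (i) are immediate. For the third, split the expectation according to the maximizing index $s$ and change measure by $\exp(X_s-EX_s^2/2)$.

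Part (ii) is due to Mourtada (2023), and we include a proof. For $p>1$, the function $F(x)=(\sum e^{px_t})^{1/p}$ satisfies $\sum_tF_{st}=F_s$, and $F_{st}\le0$ for $s\ne t$. Put $\Sigma=\operatorname{Cov}Y-\operatorname{Cov}X$. Interpolate the covariance linearly, keeping each mean equal to minus half the variance. The derivative of $EF$ is
$$\tfrac12\sum_{s,t}\Sigma_{st}EF_{st}-\tfrac12\sum_s\Sigma_{ss}EF_s=-\tfrac14\sum_{s\ne t}(\Sigma_{ss}+\Sigma_{tt}-2\Sigma_{st})EF_{st}\ge0.$$
Now let $p\to\infty$.

In (iii), monotonicity and nonnegativity of $e$ follow from (ii). The Gaussian logarithmic Sobolev inequality gives $\frac d{dz}(z^{-1}\log Ee^{zM})\le\frac12$ (Herbst's argument). So $e(z)/z$ decreases from its limit $EM$ at $0$.

For (iv), condition on the maximizing coordinate, as in Chernozhukov, Chetverikov and Kato (2015). With $\rho_{st}=EX_sX_t$, the variable $M$ has density $\phi\Theta$, where
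$$\Theta(z)=\sum_sP\big(X_t-\rho_{st}X_s\le z(1-\rho_{st})\text{ for all }t\big)\tag{4.1}$$
is nondecreasing. Hence $e^{e(z)}=\int\phi(t-z)\Theta(t)dt\ge\Theta(z)/2$, which gives the upper bound. With $v=e(z')/z'$, part (iii) then gives
$$e^{e(z')}\le\Theta(z)+2e^{e(z')}\int_{2v+2}^\infty\phi(y)e^{vy}dy\le\Theta(z)+\tfrac12e^{e(z')}.$$
Finally, $P(M>z)\ge\bar\Phi(z)\Theta(z)$. ∎

### Gaussian approximation

A *contrast* is a function
$$\Psi(x)=\max_k\Big\{\max_{l\in A_k}(x_l+c_l)-\max_{l\in A_k'}(x_l+c_l)\Big\},$$
with arbitrary real $c_l$ and disjoint nonempty index sets of total size at most $e^L$. By repeating or negating coordinates and adding zero coordinates, this covers maxima, supremum norms and, up to sign, minima of maxima. Two real variables are *close* if the Lévy distance between their laws is $O(T^{-c})$.

Fix a small $\eta>0$, and put
$$p=\lfloor(m^{1/2}T^{-\eta})^{1/N}\rfloor,\qquad p'=\lfloor pT^{-\eta}\rfloor,\qquad V=p^N.$$
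Cut each axis into intervals of lengths alternately $p$ and $p'$. This divides $J$ into $2^N$ classes of boxes. Each class has $O(T/V)$ boxes, at mutual distance at least $p'$. Boxes of the first class have at most $V$ sites, and all others have at most $VT^{-\eta}$.

**Lemma 4.1.** *Let $Y_i$ be a function of $X_i$ taking at most $Q\le T^{2\eta}b^{-d}m^{d/2}$ values. For the boxes $B_j$ of one class, let $U_j=\sum_{i\in B_j}\chi_i(Y_i)$, where the summands are centred vectors with $\|\chi_i\|_\infty\le Cm^{-1/2}$. Let $U_j'$ be independent centred Gaussian vectors with coordinate variances at most $CV/T$. Suppose that $\operatorname{Cov}U_j-\operatorname{Cov}U_j'$ is $O(T^{-\eta}V/T)$ entrywise. Then $\Psi(\sum U_j)$ and $\Psi(\sum U_j')$ are close for every contrast $\Psi$.*

*Proof.* Replace each maximum in $\Psi$ by $\lambda^{-1}\log\sum\exp(\lambda\,\cdot)$, where $\lambda=T^{c_1}$ and $0<c_1<\eta$. The resulting function $\Psi_\lambda$ differs from $\Psi$ by at most $L/\lambda$. Let $\pi_l(x)$ be the product of the outer and inner Gibbs weights of coordinate $l$. Then
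$$\sum_l\pi_l=2,\qquad\pi_l(x+z)\le e^{6\lambda\|z\|_\infty}\pi_l(x).$$
The $j$th derivative of a smooth maximum is $\lambda^{j-1}$ times a joint cumulant under its Gibbs weights. Let $F=F_0(\lambda(\Psi_\lambda-t))$, where $F_0$ is a fixed smooth step function. The chain rule and Hölder's inequality give
$$\sum_l|F_l|+\sum_{l,l'}|F_{ll'}|\le C\lambda^2,\qquad|D^3F(x)[z,z,z]|\le C\lambda^3\sum_l\pi_l(x)|z_l|^3.$$

Take the $U_j'$ independent of the field. Replace $U_j$ by $U_j'$ one box at a time, expanding $F$ to second order at $\Xi_j=\sum_{k<j}U_k+\sum_{k>j}U_k'$. Since $\|U_j\|_\infty\le CT^{-\eta}\le1/\lambda$, the remainder for $U_j$ is at most
$$C\lambda^3T^{-\eta}\sum_l\pi_l(\Xi_j)U_{jl}^2.$$
The expected Gaussian remainder is at most $\lambda^3L(V/T)^{3/2}$.

Each non-Gaussian term, including this remainder bound, is a sum of terms $A(\Xi_j,Y_i,Y_{i'})$ with $i,i'\in B_j$. Sum over the values of $(Y_i,Y_{i'})$ and apply the covariance inequality. Making this pair independent of $\Xi_j$ then changes the expectation by at most $4\|A\|_\infty Q^2\alpha_*$, where $\alpha_*=CT^\xi p'^{-\zeta}$. After this change, the linear terms vanish and the quadratic terms differ only through the covariance matrices. Summing over $j$ and using $V\le m^{1/2}$,
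$$\Big|EF\Big(\sum U_j\Big)-EF\Big(\sum U_j'\Big)\Big|\le C\lambda^3\big\{Tm^{-1/2}Q^2\alpha_*+T^{-\eta}+L(V/T)^{1/2}\big\}.$$
The exponent of $T$ in the first term in braces is at most
$$1+\xi+2\gamma d+(d-\tfrac12)\mu-\zeta\mu/(2N)+O(\eta).$$
By H4, this is negative for small $\eta$. Choosing $c_1$ small finishes the proof. ∎

**Lemma 4.2.** *W.h.p., every cell contains at most $Cm$ of the points $X_i$, $i\in J$. There is also a fixed ball $B_0$ about $\theta$ such that, w.h.p., $f_I\le f(\theta)/2$ outside $B_0$ for all $I\subset J$ with $T\le|I|<2T$.*

*Proof.* Choose a ball outside which $f\le\epsilon$. Merge the cells that miss this ball, greedily, into $O(b^{-d})$ groups of probability at most $2\epsilon b^d$. Let every other cell be its own group.

Apply Lemma 4.1 to the centred group indicators multiplied by $m^{-3/4}$, with matching Gaussian covariances. The box variances are at most $CV^2b^dm^{-3/2}\le CV/T$. So, w.h.p., every group count is within $m^{3/4}\ell=o(m)$ of its mean. The means are $O(m)$, and are at most $C\epsilon m$ for the merged groups. Taking $\epsilon$ small proves both claims. ∎

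Call an array $g=(g_i)_{i\in J}$ *admissible* if the $g_i$ are $C/b$-Lipschitz and vanish outside a common ball of radius $Cb$ centred in $B_0$. With independent Gaussian white noises $\omega_i$ on $\mathbb R^d$, put
$$S(g)=m^{-1/2}\sum_i\{g_i(X_i)-Eg_i(X_i)\},\qquad\Gamma(g)=m^{-1/2}\sum_i\int g_i\sqrt f\,d\omega_i.$$

**Proposition 4.1.** *For a contrast $\Psi$ whose coordinates are indexed by admissible arrays, $\Psi(S)$ and $\Psi(\Gamma)$ are close.*

*Proof.* On a fixed cube containing a neighbourhood of $B_0$, round $X_i$ to a grid of mesh $bm^{-1/2}T^{-\eta/d}$. Send all other values to one distant point, and call the result $Y_i$. By Lemma 4.2, replacing $X_i$ by $Y_i$ changes all the $S(g)$ by $O(T^{-\eta/d})$, w.h.p.

For admissible $g,g'$,
$$\operatorname{Cov}(g_i(Y_i),g_i'(Y_i))=\int g_ig_i'f+O(b^dm^{-1/2}+b^{2d}).$$
By H2 and (2.1),
$$\sum_{j\ne i}|\operatorname{Cov}(g_i(Y_i),g_j'(Y_j))|\le C\sum_{j\ne0}\min(b^{2d},\|j\|^{-\zeta})\le Cb^{2d(1-N/\zeta)}.\tag{4.2}$$
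Since H4 implies $\zeta>2N$, Lemma 4.1 applies to each class when $\eta$ is small.

For classes other than the first, the Gaussian sums have variances $O(T^{-\eta})$. Their supremum norms are therefore $O(T^{-c})$ w.h.p., and by Lemma 4.1 so are those of the corresponding empirical sums. Since $\Psi$ is $2$-Lipschitz in the supremum norm, the lemma for the first class gives the result. ∎

Below, arrays depend on a region and on finitely many bounded real parameters, such as $x$, with Lipschitz constant at most $T^C$. Pass to parameter nets of mesh $T^{-C'}$, with $C'$ large. This changes suprema of $S$ by at most $1/T$. The same holds w.h.p. for $\Gamma$, by Dudley's bound and concentration. Proposition 4.1 therefore applies to these suprema too. In particular, by H5, if $v\ge1/L$ and $\operatorname{Var}\Gamma(g)\le v^2$ throughout such a family, then
$$\sup_g|S(g)|\le v\ell^{C_0}\quad\text{w.h.p.}\tag{4.3}$$

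### Localization

Put $\sigma_I^2=f(\theta)\int K^2/(|I|b_I^d)$, and let $\sigma$ be the value of $\sigma_I$ at $|I|=T$. Define
$$\nu_I=\frac{f_I-Ef_I}{\sigma_I},\qquad D_I=\frac{f(\theta)-Ef_I}{\sigma_I}\ge0.$$
Maximizing $f_I$ amounts to maximizing $\nu_I-D_I$. A *near-maximizer* for $I$ is a point where $\nu_I-D_I$ is within $1/\ell$ of its supremum.

Let $U$ be the ball about $\theta$ of radius $(\sigma\ell^{C_0+1})^\beta$. Uniformly for $x\in U$ and $I\in\mathcal I_T$,
$$D_I(x)=(1+o(1))\,q(x-\theta)/\sigma_I+o(1/\ell).\tag{4.4}$$
For $\|x-\theta\|\ge b\ell$, this follows from H1 and H3. Elsewhere both main terms are $O((b\ell)^{1/\beta}/\sigma)$, which is $O(T^{-c})$ by H4.

**Lemma 4.3.** *W.h.p., for every $I\in\mathcal I_T$, all near-maximizers lie in $U$, and $(\nu_I-D_I)(\theta_I)\ge\sup(\nu_I-D_I)-\ell^{-2}$.*

*Proof.* By (4.3), $|\nu_I|\le C\ell^{C_0}$ on $B_0$. By H1, $D_I\ge c\ell^{C_0+1}$ on $B_0\setminus U$, whereas $D_I(\theta)\to0$. With Lemma 4.2, this proves the first claim.

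Let $\delta=\ell^{-C_0-4}$ and $x\in U$. The array $g_i(z)=1_I(i)(\delta-\|z-x\|/b)_+$ has $\sum Eg_i(X_i)\ge cm\delta^{d+1}$. Its fluctuations are at most $L\sqrt m$, by (4.3). Hence every $x\in U$ is within $\delta b$ of an observation from $I$.

Over this distance, $\nu_I$ changes by at most $C\delta\ell^{C_0}$, by (4.3). The change in $D_I$ is at most $C\delta\ell^{C_0+1}$, because $K$ is Lipschitz and $f(\theta)-f\le C\sigma\ell^{C_0+1}$ near $U$. Take $x$ to be a global maximizer. ∎

Let $k_{t,x}=K((x-\cdot)/t)/(t^{d/2}\|K\|_2)$ and
$$Z_I(x)=|I|^{-1/2}\sum_{i\in I}\int k_{b_I,x}\,d\omega_i.$$
On $U$, this differs from the Gaussian counterpart of $\nu_I$ by a process of variance $O(T^{-c})$. That process is uniformly $O(T^{-c'})$ w.h.p. Thus
$$\text{contrasts of }(\nu_I(x))\text{ and of }(Z_I(x)),\text{ over }I\in\mathcal I_T\text{ and }x\in U,\text{ are close.}\tag{4.5}$$
The field $Z$ has unit variances and is stationary in $x$. Its restrictions to separated sets are independent, jointly in $I$.

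### Extremes of the Gaussian field

In this subsection, assume $w_T=o(\sqrt\ell)$. Then $\mathcal E_T=o(u^2)$ by Lemma 2.1(iii). Put
$$s=\log\ell+\mathcal E_T,\qquad h=s/u,\qquad R=(\sigma h)^\beta/b,\qquad u_*=\sqrt{2\log(R^du^{d-1})}.$$
We have
$$R^d=T^{\kappa+o(1)},\qquad u_*\sim u,\qquad1/u\ll h\ll u,\qquad r_I\sim(\sigma_Ih)^\beta.$$
For nonempty $\mathcal V\subset\mathcal I_T$, write $\mathcal E(\mathcal V)=\log\mathcal W((uG(I))_{I\in\mathcal V})$. This vanishes for singletons.

**Lemma 4.4.** *Let $M$ be the supremum of $Z_I(x)$ over $I\in\mathcal V$ and $x$ in one cell. Uniformly in $\mathcal V$,*
$$P(M>u_*+th)\ge R^{-d}e^{\mathcal E(\mathcal V)-ts+o(s)}\quad\text{for each fixed }t\in\mathbb R,$$
$$P(M>u_*+th)\le R^{-d}e^{\mathcal E(\mathcal V)-ts+o((1+t)s)}\quad\text{uniformly in }t\ge0.$$

*Proof.* The correlation of $Z_I(x)$ and $Z_{I'}(x')$ is $\rho\rho'$, where $\rho=\rho(I,I')$ and $\rho'=\langle k_{b_I,x},k_{b_{I'},x'}\rangle$ lie in $[0,1]$. Put $y=\|x-x'\|/b$ and $\delta=\big||I|-|I'|\big|/T$. Then
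$$cy^2\le1-\rho'\le C(y^2+\delta^2).$$
The upper bound uses the Lipschitz property of $K$. For the lower bound, integrate the difference of the two kernels against $z-x'$, and use symmetry and the Cauchy–Schwarz inequality.

By (2.2), $\delta\le4(1-\rho)$. So, for $0<\epsilon<1$,
$$(1-\epsilon)(1-\rho)+c\epsilon y^2\le1-\rho\rho'\le(1+C\delta)(1-\rho)+Cy^2.$$
By Lemma 2.1(ii), we may compare $Z$ in both directions with the sum of a multiple of $G$ and an independent linear process in $x/b$. For the upper comparison, first split $\mathcal V$ into $O(1/\epsilon)$ parts on which $\delta\le\epsilon$. If $\mathsf g$ is a standard normal vector, direct integration gives
$$\mathcal W\big((\lambda\langle\mathsf g,y\rangle)_{y\in[0,1]^d}\big)=(1+\lambda/\sqrt{2\pi})^d.$$

Let $e$ be the function of Lemma 2.1 for the process defining $M$. Parts (i)–(iii) now give
$$e(u)=\mathcal E(\mathcal V)+d\log u+O(\epsilon s)+O_\epsilon(1).$$
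As $\epsilon$ is arbitrary and $e(u)=O(s)$, part (iii) yields
$$e(z)=\mathcal E(\mathcal V)+d\log u+o(s)\quad(z\sim u),\qquad e(u_*+y)\le e(u_*)+Chy\quad(y\ge0).$$
Insert these estimates in part (iv), with $z=u_*+th$ and $z'=z-C'h-2$ for a large constant $C'$. Both bounds follow, since $e^{-u_*^2/2}=R^{-d}u^{1-d}$, $u_*h\sim s$ and $h=o(u)$. ∎

Put $\tau_I(x)=q(x-\theta)/(\sigma_Ih)$. By (4.4), $D_I=(1+o(1))h\tau_I+o(h)$ on $U$. The set where $\tau_I\le t$ for some $I$ meets at most $C(1+t)^{\beta d}R^d$ cells.

Fix $t_0\ge0$ and $t_1>-t_0$. Summing Lemma 4.4 over the layers $t_0+j\le\tau_I<t_0+j+1$, $j\ge0$, gives
$$P\big(\exists I\in\mathcal V,\ x\in U:\ \tau_I(x)\ge t_0,\ (Z_I-D_I)(x)>u_*+t_1h\big)\le e^{\mathcal E(\mathcal V)-(t_0+t_1)s+o(s)}.\tag{4.6}$$

The next lemma shows that no choice of region removes all the high peaks near $\theta$.

**Lemma 4.5.** *Fix $\epsilon>0$. For large $T$, with probability at least $1-\ell^{-2}$, every $I\in\mathcal I_T$ has a point $x\in U$ with $\tau_I(x)\le\epsilon$ and $Z_I(x)\ge u_*-2\epsilon h$.*

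*Proof.* Let $\mathcal I'\subset\mathcal I_T$ be maximal subject to $1-\rho>u^{-2}$ for distinct members. Comparing $uG$ on $\mathcal I'$ with independent standard normals gives $\mathcal E_T\ge c\sqrt{\log|\mathcal I'|}-\frac12$. Hence $\log|\mathcal I'|\le Cs^2$.

Fix $I\in\mathcal I'$, and let $\mathcal V=\{I'\in\mathcal I_T:1-\rho(I,I')\le u^{-2}\}$. On $\mathcal V$, the process $u(G-G(I))$ has the same increments as $uG$, and its variances are at most $2$. Lemma 2.1(ii) and Jensen's inequality give
$$uE\max_{\mathcal V}(G-G(I))\le\mathcal E_T+1.$$
Therefore $G'(I')=G(I')-\rho(I,I')G(I)$ satisfies
$$E\max_{\mathcal V}G'\le2h,\qquad\operatorname{Var}G'\le2u^{-2}.$$

The set where $\tau_{I'}\le\epsilon$ for all $I'\in\mathcal I_T$ contains at least $cR^d$ separated cells. Divide them evenly into $k=\lceil s^3\rceil$ groups. By Lemma 4.4, outside an event of probability $k\exp(-e^{\epsilon s/2})$, each group $j$ contains a point $x_j$ with $Z_I(x_j)>u_*-\epsilon h$. Choose these points as functions of $Z_I$.

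Let $\tilde Z_{I'}$ be $Z_{I'}$ computed with the bandwidth $b_I$. The fields $\tilde Z_{I'}-\rho(I,I')Z_I$ are jointly independent of $Z_I$. At the points $x_j$ they are independent copies of $G'$, so their average over $j$ has the law of $G'/\sqrt k$. By concentration, with probability at least $1-e^{-k/4}$, every $I'\in\mathcal V$ satisfies
$$\max_j\tilde Z_{I'}(x_j)\ge(1-u^{-2})(u_*-\epsilon h)-2h/\sqrt k-1/u=u_*-\epsilon h-o(h).$$
Summed over $I\in\mathcal I'$, the failure probabilities are at most $e^{-3s}\le\ell^{-3}$.

Finally, $|b_I/b_{I'}-1|\le Cu^{-2}$. The corresponding kernel differences have norm $O(u^{-2})$ and, by Dudley's bound, Gaussian width $O(u^{-2}\sqrt\ell)$. Chevet's bound and concentration give, w.h.p. and uniformly,
$$|\tilde Z_{I'}-Z_{I'}|\le Cu^{-2}(w_T+\sqrt\ell)=o(h).\qquad∎$$

### Proofs of the main results

**Proof of Theorem 3.1.** We prove the result for arbitrary near-maximizers, which suffices by Lemma 4.3.

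*Upper bound.* By Lemma 4.5 and (4.5), outside an event of probability $O(\ell^{-2})$,
$$\min_{I\in\mathcal I_T}\sup_U(\nu_I-D_I)\ge u_*-4\epsilon h.$$
On this event, a near-maximizer has $\nu_I-D_I\ge u_*-4\epsilon h-1/\ell$. Apply (4.5) and (4.6) with $t_0=1+6\epsilon$ and $t_1=-5\epsilon$. The probability that some near-maximizer has $\tau_I\ge1+6\epsilon$ is at most
$$e^{\mathcal E_T-(1+\epsilon)s+o(s)}+O(\ell^{-2})\le\ell^{-1-\epsilon/2}+O(\ell^{-2}).$$
This is summable over dyadic $T$. Hence $\limsup q((\theta_I-\theta)/r_I)\le1$ almost surely.

*Lower bound.* Fix $z_0$ with $q(z_0)<1$. Take any $\epsilon>0$ so small that $q\le1-6\epsilon$ on the ball of radius $\epsilon$ about $z_0$.

Split $\mathcal I_T$ by cardinality into $\lceil s\rceil$ equal ranges. By subadditivity, one part $\mathcal V$ has $\mathcal E(\mathcal V)\ge\mathcal E_T-o(s)$. On this part, $r_I\sim r'$ for a common $r'$. Let $B$ and $B'$ be the balls about $\theta+r'z_0$ with radii $\epsilon r'$ and $2\epsilon r'$. Consider the contrast
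$$\Psi_T(Z)=\max_{I\in\mathcal V}\Big\{\sup_B(Z_I-D_I)-\sup_{U\setminus B'}(Z_I-D_I)\Big\}.$$

The ball $B$ contains at least $cR^d$ separated cells. Put
$$p_T=e^{\mathcal E_T-(1-\epsilon)s}=e^{\epsilon\mathcal E_T}\ell^{-1+\epsilon}.$$
By Lemma 4.4, with probability at least $1-e^{-p_T}$, some $I\in\mathcal V$ has $\sup_BZ_I>u_*+(1-2\epsilon)h$. For this $I$, we have $\sup_B(Z_I-D_I)>u_*+3\epsilon h$.

Select the first such $I$ in a fixed ordering. The selection is independent of the field on $U\setminus B'$. Apply (4.6) to the selected singleton, with $t_0=0$ and $t_1=\epsilon$, to get
$$P(\Psi_T(Z)>2\epsilon h)\ge(1-e^{-p_T})(1-e^{-\epsilon s/2}).\tag{4.7}$$
On the event of Lemma 4.3, $\Psi_T(\nu)>1/\ell$ forces all near-maximizers of some $I\in\mathcal V$ into $B'$.

If $\mathcal E_T/\log\ell\to\infty$, the failure probabilities in (4.7) are summable. By (4.5), $B'$ is then visited for every large $T$. Together with the upper bound and compactness of $\{q\le1\}$, this proves the Hausdorff convergence.

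In general, the right side of (4.7) is at least $c\ell^{-1+\epsilon}$. Let $\nu'$ be $\nu$ with the summands at sites $\|i\|_\infty\le(T\ell^{-2C_0-4})^{1/N}$ omitted. By (4.3), $\sup|\nu-\nu'|\le C\ell^{-2}$ on $U$, w.h.p. Along $T_j=2^{\lceil j^{1+\epsilon}\rceil}$, the events $A_j=\{\Psi_{T_j}(\nu')>\epsilon h\}$ therefore satisfy $\sum P(A_j)=\infty$.

The ratio $T_j/T_{j-1}$ eventually exceeds every power of $\log T_j$. So the sites used by $A_j$ are at distance at least $T_j^{1/N}/L$ from $J_{T_{j-1}}$. The mixing coefficient $\alpha_j$ between $A_j$ and the earlier events is at most $LT_j^{\xi-\zeta/N}$, which is summable. Thus
$$P\Big(\bigcap_{j\ge j_0}A_j^c\Big)\le\prod_{j\ge j_0}(1-P(A_j))+\sum_{j>j_0}\alpha_j\longrightarrow0\qquad(j_0\to\infty).$$
Almost surely, infinitely many $A_j$ occur, and $B'$ is visited infinitely often. Let $z_0$ range over a countable dense subset of $\{q<1\}$, and let $\epsilon\downarrow0$. ∎

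**Proof of Theorem 3.2.** If $w_T=o(\sqrt\ell)$, then $r_I=o(\psi_I^\beta)$ and Theorem 3.1 applies.

In general, Chevet's bound, concentration and (4.5) give $\sup_{I,\,x\in U}|\nu_I(x)|\le C(w_T+\sqrt\ell)$ w.h.p. Compare $\nu_I-D_I$ at $\theta_I$ and at $\theta$, and use (4.4). This gives
$$\|\theta_I-\theta\|\le C\psi_I^\beta(1+w_T/\sqrt\ell)^\beta.$$

It remains to prove that, along any subsequence with $w=w_T\ge c_0\sqrt\ell$, w.h.p. some $I$ has $\|\theta_I-\theta\|\ge c(\sigma w)^\beta$. The variable $M=\max_{\mathcal I_T}G$ lies in $[w-2,w+2]$ with probability at least $3/4$. Its function (4.1) therefore satisfies $\Theta(w+2)\ge ce^{(w-2)^2/2}$. It follows that
$$P(M>z)\ge c\min\big\{1,\bar\Phi(z+4)e^{(w-2)^2/2}\big\}.$$
Take $z=(u^2+w^2/2)^{1/2}$. Then $z\ge u+3c_1w$ for some $c_1>0$, and $P(M>z)\ge T^{-\kappa+c}$. By Slepian's lemma, the same bound holds for $\max_IZ_I(x)$ at each $x$.

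For small $\epsilon$, let
$$B=\{x:\epsilon\le q(x-\theta)/(\sigma w)\le2\epsilon\},\qquad B'=\{x:q(x-\theta)\le\epsilon\sigma w/2\}.$$
These are separated subsets of $U$, since $w\le C\ell^{C_0/2}$. Moreover $D_I\le c_1w$ on $B$. As $B$ contains $T^{\kappa+o(1)}$ separated points, w.h.p. some $I$ has $\sup_BZ_I>z$.

The first such $I$ is independent of the field on $B'$. Concentration on each of the $T^{\kappa+o(1)}$ cells meeting $B'$ gives $\sup_{B'}Z_I\le u+c_1w$ w.h.p. So $\sup_B(Z_I-D_I)$ exceeds $\sup_{B'}(Z_I-D_I)$ by at least $c_1w$. By (4.5) and Lemma 4.3, w.h.p. some $\theta_I$ lies outside $B'$. ∎

**Proof of Corollary 3.1.** Let $\mathcal N$ be the $L^2$ covering number of $G$ on $\mathcal I_T$. Cover by balls of radius $\epsilon$, and apply Lemma 2.1(i), (iii) and Dudley's bound. This gives
$$\mathcal E_T\le\log\mathcal N(\epsilon)+Cu\int_0^\epsilon\sqrt{\log\mathcal N(t)}\,dt.\tag{4.8}$$

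For rectangles with side vectors $\mathbf n,\mathbf n'$, (2.2) gives $\|G(I)-G(I')\|_2^2\asymp\|\mathbf n-\mathbf n'\|/T^{1/N}$. So $\mathcal N(\epsilon)\le C\epsilon^{-2N}$ for $\epsilon\le2$, and $w_T=O(1)$. Taking $\epsilon=1/u$ in (4.8) gives $\mathcal E_T\le(2N+o(1))\log u$.

Since $C_1>1$, the admissible side vectors include a lattice cube of side $cT^{1/N}$. Hence there are $k\asymp(u/\log u)^{2N}$ rectangles at mutual $L^2$ distance at least $(\log u)/u$. By Lemma 2.1(i),
$$e^{\mathcal E_T}\ge k\{1-k\bar\Phi(\tfrac12\log u)\}\ge k/2.$$
Thus $\mathcal E_T\sim2N\log u\sim N\log\ell$. For cubes, the same argument with one parameter gives $\mathcal E_T\sim\log\ell$. Theorem 3.1 and H1 give the stated limits. ∎

**Proof of Theorem 3.3.** Let $\mathcal P$ consist of the sets $I$ of lattice points of convex lattice polygons that have at most $(\log|I|)^8$ vertices and lie in $[-2|I|^{1/2},2|I|^{1/2}]^2$. Both $\mathcal P$ and $\mathcal P\cap\mathcal C$ satisfy H5 with $C_0=10$.

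*Step 1: both families have $w_T=O(1)$ and $\mathcal E_T\asymp\ell^{1/3}$.* Related entropy corrections to Gaussian tails appear in Samorodnitsky (1991).

The convex subsets of the unit square have a Hausdorff $\delta$-net of size $\exp(C\delta^{-1/2})$ (Bronshtein, 1976). Two of our polygons at Hausdorff distance $O(\delta\sqrt T)$ differ in $O(\delta T+\sqrt T)$ sites. By (2.2), $\log\mathcal N(\epsilon)\le C/\epsilon$ for $\epsilon\ge CT^{-1/4}$. For smaller $\epsilon$, the same bound follows from H5. Thus $w_T=O(1)$, and (4.8) with $\epsilon=u^{-2/3}$ gives $\mathcal E_T\le Cu^{2/3}$.

For the lower bound, let $k=\lfloor u^{2/3}\rfloor$. Take a centred regular $2k$-gon of area $3T/2$, and round its vertices to the lattice. An *ear* is the triangle formed by a vertex and its two neighbours, with the base removed. The $k$ ears at alternate vertices are disjoint, and each contains $\asymp T/k^3$ sites.

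Removing any subset of these ears gives a member of $(\mathcal P\cap\mathcal C)_T$. On these $2^k$ regions, the squared increments of $uG$ are at least a constant times the Hamming distance. Compare with a sum of $k$ independent two-point processes. Lemma 2.1(i), (ii) gives $e^{\mathcal E_T}\ge(1+c)^k$.

Theorem 3.1 for $\mathcal P\cap\mathcal C$ now gives the lower bound of the theorem. For the upper bound, it suffices to show that, w.h.p., each $\theta_I$ with $I\in\mathcal C_T$ is a near-maximizer for some $I'\in\mathcal P$ with $|I'|\sim|I|$.

*Step 2: sums over triangles.* Put $K_i=K((x-X_i)/t)$. We claim that, if $\zeta$ is large, then w.h.p.
$$\Big|\sum_{i\in\Delta}(K_i-EK_i)\Big|\le C\big(\sqrt{|\Delta|b^d\ell}+m^{1/8}\ell\big).\tag{4.9}$$
This is to hold for all $x\in B_0$, $t\in[b/2,b]$, and all site sets $\Delta\subset J$ of lattice triangles, with or without one side.

Divide $J$ into four classes of squares of side $p=\lfloor m^{1/16}\rfloor$, at mutual distance at least $p$ within each class. We use the coupling lemma of Carbon, Tran and Wu (1997, Lemma 4.5). It says that $k$ real variables bounded by $A$, each with mixing coefficient at most $\alpha$ with its predecessors, have independent copies at total $L^1$ distance at most $4kA\alpha$.

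For the sums over the squares of one class, this distance is $O(T^{1+\xi}p^{-\zeta})$. Their variances sum to $O(|\Delta|b^d)$, as in (4.2). For any prescribed $A'$, Bernstein's and Markov's inequalities give (4.9) with failure probability $O(T^{-A'}+T^{1+\xi}p^{-\zeta})$. There are $O(T^3)$ triangles, and a polynomial-size net suffices for $(x,t)$. A union bound proves the claim for $\zeta\ge\zeta_0(d,\gamma,\xi)$.

*Step 3: approximation.* Consider a convex $k$-gon of perimeter $O(\sqrt T)$. At least $k/2$ of its vertices have exterior angle $O(1/k)$ and adjacent edges of length $O(\sqrt T/k)$. For large $k$, we can therefore remove $\lceil k/8\rceil$ nonadjacent ears, each of area $O(T/k^3)$. By Pick's formula, a nondegenerate lattice triangle of area $A$ contains at most $6A$ sites.

Start from the convex hull of $I\in\mathcal C_T$, and repeat this operation until at most $\ell^7$ vertices remain. The area removed before reaching $k$ vertices is $O(T/k^2)$. We obtain $I'\subset I$ with $I'\in\mathcal P$ and $|I\setminus I'|\le CT\ell^{-14}$.

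Put $k_1=m^{1/4}\ell^2$. The part removed before there are at most $k_1$ vertices consists of at most $k_1$ convex lattice caps, of total area $O(T/k_1^2)$. In each cap, take a largest triangle on its vertices. The triangle having these three points as the midpoints of its sides contains the cap. It is a lattice triangle, with at most four times the area of the cap.

Since $K\ge0$, applying (4.9) to these covering triangles bounds the centred sum over the caps by $C(m/k_1^2+k_1m^{1/8}\ell)$. The later ears contribute at most
$$C\sum_kk\big(\sqrt{m\ell/k^3}+m^{1/8}\ell\big),$$
where $k$ decreases geometrically from at most $k_1$ to $\ell^7$. Both contributions are $O(\sqrt m\,\ell^{-3})$.

The bandwidths and normalizations of $I$ and $I'$ differ by a relative $O(\ell^{-14})$. With (4.3), this gives $|\nu_I-\nu_{I'}|\le C\ell^{-3}$ on $B_0$. Likewise $|D_I-D_{I'}|\le C\ell^{-3}$ on any fixed dilate of $U$ about $\theta$.

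Since $\theta_{I'}$ is also an observation from $I$,
$$(\nu_I-D_I)(\theta_I)\ge(\nu_{I'}-D_{I'})(\theta_{I'})-C\ell^{-3}\ge-C\ell^{10}.$$
As in Lemma 4.3, this forces $\theta_I\in U$. The same inequality then shows that $(\nu_{I'}-D_{I'})(\theta_I)$ is within $O(\ell^{-2})$ of its supremum. So $\theta_I$ is a near-maximizer for $I'$, and the upper bound in Theorem 3.1 for $\mathcal P$ completes the proof. ∎
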